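# Learning Multi-Product Pricing Trees under Mixed Logit Demand with Bounded Elasticities: Near-Optimal Rates and the Cost of a Single Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pricing tree assigns prices through a few feature rules. Revenue guarantees for choice model trees assume that each leaf follows one multinomial logit model, although a shallow tree pools customers who differ. We let each leaf hold an unknown mixture of logit types. We assume that each type has one price sensitivity, that prices lie in a band of fixed ratio, and that elasticities lie in a known range $[\underline e,\bar e]$ with $0<\underline e<1<\bar e<5$.

Consider $J$ products, $F$ candidate splits, and depth-$D$ trees with one price vector per leaf. If $(1-\underline e)(\bar e-1)<1$, then $O(\log N)$ rounds of experiments on $N$ customers yield an average of $O(\log N)$ trees that earns at most $\widetilde O(K(J+\log F)/N)$ less than any such tree with $K$ leaves.

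For narrow bands this rate is optimal up to logarithms, and three further lower bounds hold when $J$ is large. Returning a *single* tree within $2^{-O(D)}$ of the best requires $\Omega(\lfloor F/D\rfloor^D)$ customers when $D\ll F\le J$. Reaching a small loss $\varepsilon$ from one nonadaptive experiment requires $J^{\Omega(\log(1/\varepsilon))}$ customers. If $(1-\underline e)(\bar e-1)>1$, adaptive experiments also require $J^{\Omega(\log(1/\varepsilon))}$ customers.

## 1 Introduction

A firm that sells a menu of products can earn more by adapting the menu's prices to what it knows about each customer. Trees are a convenient way to do so, because a manager can read the rule that produced each offer. Choice model trees add a demand model to every leaf (Aouad et al. 2023). Zhang, Ruan, Jin, and Teo (2026a) show how to compute the tree of best penalized likelihood when the leaves carry multinomial logit (MNL) models. Their method, OCMT-MNL, raised seat revenue per passenger by 11.3% in an airline experiment.

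The firm's objective is revenue, and the link from likelihood to revenue rests on a strong premise. Theorem 2 of Zhang et al. (2026a) bounds the pricing loss in a fixed leaf whose demand is exactly MNL. Their deployed trees have at most eight leaves. Each leaf therefore pools many kinds of customers, and a mixture of logit customers generally does not follow a logit model. The theorem does not cover this case, nor does it compare the revenues of different segmentations.

We ask whether a firm can earn the revenue of the best tree of a given depth when the leaves are mixtures. Under an explicit condition on elasticities, it can, with a sample size nearly linear in the number of prices in the tree. The procedure departs from current practice in two ways. It alternates between experimenting and fitting, and it deploys a short average of trees. We prove that neither departure can be avoided in the worst case.

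### 1.1 Contributions

All results concern mixed logit demand with one price sensitivity per type and elasticities in a range $[\underline e,\bar e]$, where $0<\underline e<1<\bar e<5$.

- **A revenue guarantee without a correct leaf model.** If $(1-\underline e)(\bar e-1)<1$, our algorithm competes with every depth-limited tree at a rate proportional to its number of parameters divided by $N$, up to logarithms (Theorem 1). The joint law of features and types is otherwise arbitrary. For leaves that hold a price vector, each round is one Bellman recursion with closed-form leaf costs.

- **The statistical cost of a single optimal tree.** With many products and a narrow band, identifying one nearly revenue-optimal tree can require $\Omega(\lfloor F/D\rfloor^D)$ customers (Theorem 2). Up to a factor $2^{O(D)}$, this is the number of states in the exact dynamic program. An average of trees earns as much with a sample size polylogarithmic in $F$.

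- **The need for adaptivity and for the elasticity condition.** With many products and a narrow band, no estimator reaches polynomial sample size from one nonadaptive experiment (Theorem 3). If $(1-\underline e)(\bar e-1)>1$, no adaptive method does either (Theorem 4).

### 1.2 Related Literature

**Pricing with estimated demand.** Finite-sample guarantees for feature-based logit pricing assume a correct model (Chen et al. 2022, Zhang et al. 2026b). Besbes and Zeevi (2015) show that repeated local experiments can overcome misspecification for one product. Miao and Wang (2021) learn nonparametric multi-product demand without features, at a cost polynomial in the number of products. Su et al. (2026) test MNL-guided policies numerically under mixed logit demand.

Even with known parameters, mixing destroys the usual concavity in market shares (Li et al. 2019). The approximation scheme of van de Geer and den Boer (2022) is exponential in the number of types, and Zhu et al. (2026) prove NP-hardness. Our experiment uses the classical link between marginal revenue and proportional price changes (Ramsey 1927; see also Armstrong and Vickers 2018).

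**Optimal trees and policy learning.** With a small finite set of actions, one randomized experiment and one empirically optimal tree suffice to compete with the best tree (Kallus 2017, Zhou et al. 2023). Optimal trees also have strong guarantees in supervised learning (Xu et al. 2026). Theorems 2 and 3 show that multi-product pricing behaves differently.

In regression, averaging improves on selection by a factor polynomial in the accuracy, but both depend logarithmically on the size of the class (Audibert 2007, Juditsky et al. 2008). Our separation is exponential in that logarithm.

Our update is a form of gradient boosting (Friedman 2001), analyzed with an offset inequality in the spirit of Liang et al. (2015). The lower bounds borrow the planted-parity device from random constraint satisfaction (Feldman et al. 2018). Balkanski et al. (2017) give an analogous limit on optimization from nonadaptive samples for coverage functions.

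### 1.3 Organization

Section 2 defines the model. Section 3 gives the algorithm and its guarantee, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Model and Problem Formulation

### 2.1 Customers and Elasticities

The firm sells $J$ products at prices in $\mathcal P=\prod_j[\underline p_j,\rho\underline p_j]$, where $\underline p_j>0$ and $\rho>1$. We choose units so that all prices are at most 2.

A customer has observed features $X\in\mathcal X$ and an unobserved type $(a,\gamma)\in[0,\infty)^J\times(0,\infty)$. The type's purchase probabilities and expected revenue are
$$
\pi_j(p)=\frac{a_je^{-\gamma p_j}}{1+\sum_i a_ie^{-\gamma p_i}},\qquad r(p)=\sum_jp_j\pi_j(p).
$$
The customer *considers* product $j$ if $a_j>0$. A *population* is a joint law of $(X,a,\gamma)$. It may contain infinitely many types.

Fix $0<\underline e<1<\bar e<5$. We assume throughout that almost every type satisfies
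$$
\underline e\le\gamma\{p_j-r(p)\}\le\gamma p_j\le\bar e
\quad\text{for every considered } j\text{ and every }p\in\mathcal P. \tag{1}
$$
The quantity $\gamma\{p_j-r(p)\}$ is the elasticity of $\pi_j$ when all prices rise proportionally. The own-price elasticity $\gamma p_j(1-\pi_j)$ lies between it and $\gamma p_j$.

We call the range *subcritical* if $(1-\underline e)(\bar e-1)<1$, and *supercritical* if this product exceeds one. The product is the largest variance of a random variable in $[\underline e,\bar e]$ with mean one. Every range with $\bar e\le2$ is subcritical, as is every range strictly inside $[1/2,3]$ or $[3/4,5]$.

Constants $c,C>0$ depend only on $(\underline e,\bar e,\rho)$ and may change between occurrences.

### 2.2 Pricing Trees and Experiments

A *policy* is a measurable map $p:\mathcal X\to\mathcal P$, with revenue $R(p)=\mathbb E\,r(p(X))$. Let $R^\circ$ be the supremum over all policies.

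There are $F\ge1$ binary split candidates. A *pricing tree* $T$ has depth at most $D$ and $K(T)$ leaves. Each leaf carries a policy from a fixed family. We assume that this family is compact in the supremum norm on the relative prices $p_j/\underline p_j$, and that it contains a $1/n$-net of size at most $n^q$ for every $n\ge2$, where $q\ge1$. Two families are of interest.

- *Constant leaves* hold one price vector, so $q=O(J)$.
- *MNL leaves* hold the price rule of Zhang et al. (2026a), which has $N_0$ parameters. By their Proposition 4, each price is a clipped sum of an inverse sensitivity and the maximal fitted revenue. On compact parameter and feature sets, with sensitivities bounded away from zero, both terms are Lipschitz in the parameters. Hence $q=O(N_0)$, with a constant logarithmic in those bounds.

A *learner* meets $N$ independent customers in sequence. It observes $X_i$, offers prices in $\mathcal P$, and observes the choice $Y_i\in\{0,1,\dots,J\}$, where $0$ denotes no purchase. It then returns a policy. The learner is *one-shot* if the offered prices do not depend on any observed choice. An estimator applied to the log of a fixed randomized experiment is one-shot.

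## 3 Learning from a Sequence of Optimal Trees

This section assumes a subcritical range. We find a price scale on which every type has concave revenue, design an experiment that measures the gradient, and turn each gradient step into an optimal tree problem.

### 3.1 A Concave Price Scale

Because the range is subcritical and $\bar e<5$, there is $\alpha\in(1/4,1)$ with $1-\alpha<\underline e$ and $\bar e<1+1/\alpha$. Set
$$
\kappa=\frac1\alpha-\alpha,\qquad s_j=\frac{p_j}{\underline p_j},\qquad z_j=\int_1^{s_j}t^{-\kappa}\,dt .
$$
The feasible values of $z$ form a box. In this section we identify price vectors, policies, and trees with their $z$-coordinates.

**Lemma 1 (Curvature).** *There are constants $0<c_1\le c_2$ such that, for every type satisfying (1), all feasible $z$ and $z+\Delta$, and every $\tilde p\in\mathcal P$,*
$$
c_1\sum_j\underline p_j\pi_j(\tilde p)\Delta_j^2
\le r(z)+\nabla r(z)^\top\Delta-r(z+\Delta)
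\le c_2\sum_j\underline p_j\pi_j(\tilde p)\Delta_j^2 .
$$

All types share the same scale, so concavity survives any pooling of customers into leaves. Curvature in product $j$ is also proportional to its purchase probability. A product that rarely sells is hard to learn about, but mispricing it costs correspondingly little.

### 3.2 A Two-Path Price Experiment

Differentiating the choice probabilities gives
$$
\frac{\partial r}{\partial p_j}=\pi_j\{1-\gamma(p_j-r)\}=\pi_j+\sum_ip_i\frac{\partial\pi_j}{\partial p_i}. \tag{2}
$$
The response to one proportional price change thus determines all $J$ marginal revenues. Such a change may violate the price bounds, so we use two feasible paths instead:
$$
p_j^+(\tau)=p_j^{1-\tau}(\rho\underline p_j)^\tau,\qquad
p_j^-(\tau)=p_j^{1-\tau}\underline p_j^{\,\tau},\qquad 0\le\tau\le1 .
$$
Their initial velocities differ by $p\log\rho$.

For an integer $m\ge1$, let $\tau_l=\{1-\cos(l\pi/m)\}/2$ for $l=0,\dots,m$. Let $w_l$ be the derivative at zero of the $l$th Lagrange polynomial for these nodes.

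The experiment has an arm $p$ with coefficient 1, and arms $p^\pm(\tau_l)$ with coefficients $\pm w_l/\log\rho$. Let $B$ be the sum of the absolute coefficients. We draw an arm with probability proportional to its absolute coefficient, offer its prices, and record $\xi=\pm B$ according to the sign of that coefficient.

**Lemma 2 (Gradient measurement).** *We have $B=1+4m^2/\log\rho$. For every type satisfying (1) and every $j$,*
$$
\left|\mathbb E[\xi\,\mathbb I\{Y=j\}]-\frac{\partial r}{\partial p_j}(p)\right|\le Ce^{-cm}\pi_j(p).
$$

Neither the number of arms nor the size of $\xi$ depends on $J$.

### 3.3 Bellman Recursion and Policy Update

Given a batch size $n\ge3$ and a failure probability $\delta\in(0,1/2)$, set
$$
m=M=\lceil C_1\log n\rceil,\qquad \eta=\frac{c_1}{8c_2},\qquad
\lambda=C_2(\log n)^4\,\frac{q\log n+\log(F/\delta)}{n}.
$$

**Algorithm 1 (Experiment, fit, and average).** Start with any pricing tree as the policy $z$. Repeat the following steps $M$ times.

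1. For each of $n$ new customers, run the two-path experiment at the current prices $z(X_i)$.
2. For each buyer, form the target $\zeta_i=z_{Y_i}(X_i)+\xi_i\,s_{Y_i}(X_i)^\kappa/c_1$, where $s$ denotes the relative prices of the current policy.
3. Find a pricing tree $\widehat T$ that minimizes
$$
\frac{c_1}{2n}\sum_{i:Y_i\ne0}\underline p_{Y_i}\{T_{Y_i}(X_i)-\zeta_i\}^2+\lambda K(T). \tag{3}
$$
4. Replace $z$ by $(1-\eta)z+\eta\widehat T$.

Return the final policy $\widehat z$ and the last tree $\widehat T$.

Objective (3) is additive over leaves. It is therefore solved by the Bellman recursion of Zhang et al. (2026a, Section 3.2), which compares stopping with the best split at each of at most $\sum_{d\le D}\binom Fd2^d$ states.

For constant leaves, the optimal $j$th coordinate is the mean target among the leaf's buyers of $j$, clipped to the feasible interval. If there are no such buyers, any value is optimal. Each state then takes $O(Fn+J)$ operations. For MNL leaves the leaf problem is nonconvex, and we claim only the statistical guarantee.

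### 3.4 Revenue Guarantee

**Theorem 1 (Competing with every tree).** *Suppose (1) holds with a subcritical range. For suitable constants $C_1,C_2,C$, with probability at least $1-\delta$, every pricing tree $T$ of depth at most $D$ satisfies*

*(i)* $\;R(\widehat z)\ge R(T)-3\lambda K(T)$;

*(ii)* $\;R^\circ-R(\widehat T)\le C\{R^\circ-R(T)+\lambda K(T)\}$.

Part (i) compares true revenues, and does not require any tree to describe demand. With $N=Mn$ customers, the loss against a tree with $K$ leaves is $\widetilde O(K(q+\log F)/N)$. With MNL leaves, the benchmark includes every OCMT-MNL price rule with parameters in the given compact set, however those parameters were chosen.

Part (ii) serves a firm that must deploy one tree. Up to the statistical term, that tree's loss relative to full personalization is within a constant factor of the smallest loss achievable at depth $D$.

In the results below, a *narrow band* means any fixed $\rho\in(1,\rho_0]$, where $\rho_0>1$ depends only on the elasticity range.

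**Proposition 1 (Optimality of the rate).** *Fix any range and a narrow band. If $F\ge D$ and $N\ge C2^DJ$, then for every learner there is an instance satisfying (1) on which its expected revenue is at least $c2^DJ/N$ below that of the best depth-$D$ tree with constant leaves.*

## 4 Limits of Learning

Theorem 1(i) uses an average of trees, several rounds, and a subcritical range. We now show that each is needed. The bounds count customers and allow unlimited computation.

Call a learner *$\varepsilon$-accurate* if, on every instance satisfying (1), its revenue is at least that of the best depth-$D$ tree with constant leaves minus $\varepsilon$, with probability at least $2/3$.

### 4.1 The Cost of a Single Tree

**Theorem 2 (Single-tree lower bound).** *Fix any range and a narrow band. Let $D\ge1$, $F\ge CD$, $J\ge C(D\log F)^2$, and $\varepsilon\le c^{\,D(1+\log F/\log J)}$. Every $\varepsilon$-accurate learner that returns one tree of depth at most $D$ with constant leaves needs*
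$$
N\ge c\lfloor F/D\rfloor^D .
$$

For example, take a subcritical range, $J=F$, and $\varepsilon=c^{2D}$. Algorithm 1 reaches this accuracy with $2^{O(D)}F\,\mathrm{polylog}(F)$ customers. A learner restricted to one tree needs $\Omega(\lfloor F/D\rfloor^D)$. In particular, the constant in Theorem 1(ii) cannot be replaced by one.

The gap arises because each possible leaf can force a different price vector on a small group of customers inside it. One of these vectors suits the group slightly better than the rest, and experiments at the other vectors reveal almost nothing about which one it is. A single tree must find that vector. An average can avoid the search, because concavity rewards moving between the vectors.

### 4.2 The Cost of a Single Experiment

**Theorem 3 (One-shot lower bound).** *Fix any range and a narrow band. If $\varepsilon\le c$ and $J\ge C\log^3(1/\varepsilon)$, every $\varepsilon$-accurate one-shot learner needs $N\ge J^{c\log(1/\varepsilon)}$, even when there are no features.*

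The theorem covers every fixed design and every estimator. In the worst case, replacing MNL leaves by a richer choice model does not make one historical experiment sufficient. For a subcritical range, Algorithm 1 solves the same instances with $\widetilde O(J/\varepsilon)$ customers.

### 4.3 The Elasticity Threshold

**Theorem 4 (Supercritical lower bound).** *Fix a supercritical range and a narrow band. If $\varepsilon\le c$ and $J\ge C\log^3(1/\varepsilon)$, every $\varepsilon$-accurate learner needs $N\ge J^{c\log(1/\varepsilon)}$, even when there are no features.*

For narrow bands and $\bar e<5$, the curve $(1-\underline e)(\bar e-1)=1$ thus separates nearly linear sample size from superpolynomial sample size. We do not settle ranges on the curve itself.

## 5 Conclusions

For subcritical elasticities, a firm can match the revenue of the best shallow pricing tree without knowing a demand model for any leaf. Exact tree optimization remains the computational core of the method, but it is applied repeatedly to measured marginal revenues. Limiting the firm to one tree or to one experiment can raise the required sample size by more than any fixed polynomial.

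The results have limits. Each type has a single price sensitivity, so true demand with product-specific sensitivities within a type, which Zhang et al. (2026a) allow, is not covered. The elasticity range must be known, and we have not optimized the constants. The lower bounds use large menus and specially constructed populations. They do not imply that likelihood-based trees perform poorly on a particular data set.

## References

Aouad A, Elmachtoub AN, Ferreira KJ, McNellis R (2023) Market segmentation trees. *Manufacturing & Service Operations Management* 25(2).

Armstrong M, Vickers J (2018) Multiproduct pricing made simple. *Journal of Political Economy* 126(4).

Audibert JY (2007) Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Balkanski E, Rubinstein A, Singer Y (2017) The limitations of optimization from samples. *STOC*.

Besbes O, Zeevi A (2015) On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science* 61(4).

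Chen X, Owen Z, Pixton C, Simchi-Levi D (2022) A statistical learning approach to personalization in revenue management. *Management Science* 68(3).

Feldman V, Perkins W, Vempala S (2018) On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing* 47(4).

Friedman JH (2001) Greedy function approximation: A gradient boosting machine. *Annals of Statistics* 29(5).

Juditsky A, Rigollet P, Tsybakov AB (2008) Learning by mirror averaging. *Annals of Statistics* 36(5).

Kallus N (2017) Recursive partitioning for personalization using observational data. *ICML*.

Li H, Webster S, Mason N, Kempf K (2019) Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing & Service Operations Management* 21(1).

Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

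Miao S, Wang Y (2021) Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Working paper.

Ramsey FP (1927) A contribution to the theory of taxation. *Economic Journal* 37(145).

Su Y, Désir A, Parmentier A (2026) Scalable dynamic pricing of substitutable products through structure-guided policy learning. arXiv:2609.24605.

Trefethen LN (2013) *Approximation Theory and Approximation Practice*. SIAM.

van de Geer R, den Boer AV (2022) Price optimization under the finite-mixture logit model. *Management Science* 68(10).

Xu Z, Ghosh S, Tan YS (2026) On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Zhang J, Ruan Y, Jin X, Teo CP (2026a) Learning choice model trees for feature-based multi-product pricing: Exact optimization and field evidence. arXiv:2609.16952.

Zhang Y, Han Y, Shan H, Blanchet J, Zhou Z (2026b) Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

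Zhou Z, Athey S, Wager S (2023) Offline multi-action policy learning: Generalization and optimization. *Operations Research* 71(1).

Zhu H, He T, Tawarmalani M (2026) Optimal pricing under logit-based choice model. arXiv:2611.37009.

## Appendix A. Proofs

Sections A.1–A.3 prove the upper bound. Section A.4 builds a population that hides a pattern of prices, and Sections A.5–A.7 use it to prove Theorems 2–4. Section A.8 proves Proposition 1.

### A.1 Proof of Lemma 1

Discard the products that the type does not consider. If none remain, the claim is trivial. Write
$$
u_j=\gamma p_j,\qquad b_j=u_j-\gamma r-1,\qquad \omega_j=p_j\pi_j .
$$
By (1), $-\alpha<b_j<1/\alpha$.

Move along the segment from $z$ to $z+\Delta$, and let primes denote derivatives along it. Put $v_j=p_j'/p_j=s_j^{\kappa-1}\Delta_j$. By (2), $r'=-\sum_j\omega_jb_jv_j$. Moreover,
$$
v_j'=(\kappa-1)v_j^2,\qquad b_j'=u_jv_j-\gamma r',\qquad
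\omega_j'=\omega_j\Big\{(1-u_j)v_j+\gamma\sum_i\omega_iv_i\Big\}.
$$
Differentiating $r'$ therefore gives
$$
-r''=\sum_j\omega_j\{u_j(1-b_j)+\kappa b_j\}v_j^2
+2\gamma\Big(\sum_j\omega_jv_j\Big)\Big(\sum_j\omega_jb_jv_j\Big). \tag{4}
$$
This identity holds for every real $\kappa$. For $\kappa=1/\alpha-\alpha$, expanding both sides shows that
$$
u_j(1-b_j)+\kappa b_j=(b_j+\alpha)(1+1/\alpha-u_j)+(1+\alpha)\gamma r .
$$
Let $\langle\cdot\rangle$ denote the average over products with weights $\omega_j/r$. Then
$$
-\frac{r''}{r}=\big\langle(b+\alpha)(1+1/\alpha-u)v^2\big\rangle
+\gamma r\big\{(1+\alpha)\langle v^2\rangle+2\langle v\rangle\langle bv\rangle\big\}. \tag{5}
$$

**The expression in braces is nonnegative.** The nonzero eigenvalues of the quadratic form $2\langle v\rangle\langle bv\rangle$ are among $\langle b\rangle\pm\langle b^2\rangle^{1/2}$. Put $y=\alpha+\langle b\rangle\ge0$. It suffices to show that $\langle b^2\rangle\le(1+y)^2$.

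Averaging $(b+\alpha)(1/\alpha-b)\ge0$ gives $\langle b^2\rangle\le\kappa\langle b\rangle+1=\kappa y+\alpha^2$. It remains to check that
$$
y^2+(2-\kappa)y+1-\alpha^2\ge0 .
$$
This is immediate if $\kappa\le2$. If $\kappa>2$, then $\alpha<\sqrt2-1$, so $\alpha^2<1/5$. Also $\kappa<15/4$, because $\alpha>1/4$. The discriminant is then less than $49/16-16/5<0$.

**Conclusion.** The coefficient in the first term of (5) is at least $(\underline e-1+\alpha)(1+1/\alpha-\bar e)>0$. All coefficients in (5) are bounded, since $\gamma r<5$ and $|b_j|<4$. Hence
$$
c\sum_j\omega_jv_j^2\le-r''\le C\sum_j\omega_jv_j^2 .
$$
We have $\omega_jv_j^2=\underline p_js_j^{2\kappa-1}\pi_j\Delta_j^2$ with $s_j\in[1,\rho]$. Because $0<\gamma p_j<5$ throughout $\mathcal P$,
$$
e^{-10}\le\pi_j(p)/\pi_j(\tilde p)\le e^{10}\qquad\text{for all }p,\tilde p\in\mathcal P. \tag{6}
$$
Taylor's formula completes the proof. ∎

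### A.2 Proof of Lemma 2

Let $t_d(\tau)$ be the Chebyshev polynomial of degree $d$ evaluated at $1-2\tau$. Then $|t_d|\le1$ on $[0,1]$, $t_d'(0)=-2d^2$, and $t_m(\tau_l)=(-1)^l$.

The rule $f\mapsto\sum_lw_lf(\tau_l)$ returns $f'(0)$ for every polynomial of degree at most $m$. The product formula for Lagrange polynomials shows that $w_l$ has sign $(-1)^{l+1}$. Applying the rule to $t_m$ gives $\sum_l|w_l|=2m^2$, which yields the value of $B$.

Now let $f(\tau)=\pi_j(p^\pm(\tau))$. Suppose $\tau$ is complex and lies within $\log(1.2)/\log\rho$ of some $\tau'\in[0,1]$. Every considered product then satisfies
$$
|\gamma p_i^\pm(\tau)-\gamma p_i^\pm(\tau')|\le5(1.2-1)=1 .
$$
The real part of the logit denominator at $\tau$ is thus at least $e^{-1}\cos1$ times its value at $\tau'$. The modulus of the numerator grows by a factor of at most $e$. By (6), $f$ is analytic and bounded by $C\pi_j(p)$ on this neighborhood of $[0,1]$.

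The neighborhood contains a Bernstein ellipse whose parameter $\varrho>1$ depends only on $\rho$. A function analytic and bounded by $S$ in that ellipse has $d$th Chebyshev coefficient at most $2S\varrho^{-d}$ in modulus (Trefethen 2013, Theorem 8.1). On $t_d$ with $d>m$, the rule errs by at most $2d^2+2m^2\le4d^2$. Therefore
$$
\Big|\sum_lw_lf(\tau_l)-f'(0)\Big|\le C\pi_j(p)\sum_{d>m}d^2\varrho^{-d}\le Ce^{-cm}\pi_j(p).
$$
By construction,
$$
\mathbb E[\xi\,\mathbb I\{Y=j\}]=\pi_j(p)+\frac1{\log\rho}\sum_lw_l\{\pi_j(p^+(\tau_l))-\pi_j(p^-(\tau_l))\}.
$$
The derivatives at zero along the two paths differ by $(\log\rho)\sum_ip_i\,\partial\pi_j/\partial p_i$. The claim follows from (2). ∎

### A.3 Proof of Theorem 1

Condition on the past and consider a round with current policy $z$. Terms with $Y=0$ are read as zero. For a map $\Delta:\mathcal X\to\mathbb R^J$, define
$$
\|\Delta\|^2=\mathbb E[\underline p_Y\Delta_Y(X)^2],\qquad
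G(\Delta)=\mathbb E[\nabla r(z(X))^\top\Delta(X)],
$$
where $Y$ is generated by this round's experiment. Apply Lemma 1 with $\tilde p$ equal to the offered prices, and take expectations. Whenever $z+\Delta$ is feasible,
$$
c_1\|\Delta\|^2\le R(z)+G(\Delta)-R(z+\Delta)\le c_2\|\Delta\|^2. \tag{7}
$$

For a tree $T$, write $\Delta=T-z$ and
$$
Q(T)=\frac1n\sum_i\underline p_{Y_i}\Big\{\xi_i\,s_{Y_i}(X_i)^\kappa\Delta_{Y_i}(X_i)-\frac{c_1}2\Delta_{Y_i}(X_i)^2\Big\}.
$$
Completing the square shows that minimizing (3) is the same as maximizing $Q(T)-\lambda K(T)$.

**Uniform concentration.** We have $\partial r/\partial z_j=\underline p_js_j^\kappa\,\partial r/\partial p_j$. For large $C_1$, Lemma 2 thus shows that $\mathbb EQ(T)$ is within $C/n$ of $G(\Delta)-\frac{c_1}2\|\Delta\|^2$.

Each summand of $Q(T)$ is bounded by $CB$ and has second moment at most $CB^2\|\Delta\|^2$. By Bernstein's inequality, for fixed $T$ and $x>0$, with probability at least $1-2e^{-x}$,
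$$
|Q(T)-\mathbb EQ(T)|\le CB\|\Delta\|\sqrt{x/n}+CBx/n\le\frac{c_1}4\|\Delta\|^2+\frac{CB^2x}n .
$$

There are at most $(4F)^K$ tree structures with $K$ leaves, and at most $n^{qK}$ ways to fill their leaves from the net. Take $x=K\{q\log n+\log(16FM/\delta)\}$ for these trees. The failure probabilities sum over all $K\ge1$ to at most $\delta/M$.

Moving each leaf to its nearest net point changes $Q$, $G$, and $\|\Delta\|^2$ by at most $CB/n$. Also $B\le C\log^2n$. For large $C_2$, with probability at least $1-\delta$, every tree in every round therefore satisfies
$$
\Big|Q(T)-G(\Delta)+\frac{c_1}2\|\Delta\|^2\Big|\le\frac{c_1}4\|\Delta\|^2+\lambda K(T). \tag{8}
$$
We work on this event.

**Progress in one round.** Let $V=\sup_T\{R(T)-2\lambda K(T)\}$, $g=V-R(z)$, and $\widehat\Delta=\widehat T-z$. By (7), (8), and the optimality of $\widehat T$, every $T$ satisfies
$$
R(T)-R(z)-2\lambda K(T)\le Q(T)-\lambda K(T)\le Q(\widehat T)-\lambda K(\widehat T)
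\le G(\widehat\Delta)-\frac{c_1}4\|\widehat\Delta\|^2 .
$$
Hence $G(\widehat\Delta)\ge g+\frac{c_1}4\|\widehat\Delta\|^2$. The updated policy $z^+=z+\eta\widehat\Delta$ is feasible, and (7) gives
$$
R(z^+)-R(z)\ge\eta G(\widehat\Delta)-\eta^2c_2\|\widehat\Delta\|^2\ge\eta\Big(g+\frac{c_1}8\|\widehat\Delta\|^2\Big). \tag{9}
$$

**Part (i).** By (9), the next value of $g$ is at most $(1-\eta)g$. Initially $g\le2$. For large $C_1$, we thus have $g\le\lambda$ both before and after the last round. Therefore $R(\widehat z)\ge V-\lambda$, which implies (i).

**Part (ii).** Let $\Gamma=R^\circ-V$, so that $\Gamma\ge2\lambda$. In the last round, $-g\le\Gamma$ and $R(z^+)-R(z)\le\Gamma+g\le2\Gamma$. Inequality (9) then gives $\|\widehat\Delta\|^2\le C\Gamma$. By (7),
$$
R(\widehat T)\ge R(z)+G(\widehat\Delta)-c_2\|\widehat\Delta\|^2\ge V-C\Gamma .
$$
Thus $R^\circ-R(\widehat T)\le C\Gamma$, which implies (ii). ∎

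### A.4 A Population with a Hidden Pattern

In all lower bounds, $\mathcal P=[1-h,1+h]^J$ with $h=(\rho-1)/(\rho+1)$ small. In Sections A.4–A.7 we take $J$ even; otherwise one product is considered by nobody.

A *pattern* is a vector $\sigma\in\{\pm1\}^J$ with $\sigma_{j+J/2}=-\sigma_j$ for $j\le J/2$. Its price vector is $p^\sigma=\mathbf 1+h\sigma$.

Fix $\gamma_0\in(\underline e,1)$. Take $a_0\in(0,1/2)$ and $h$ small enough that $\gamma_0(1+h)<1$ and $\gamma_0(1-h-2a_0)\ge\underline e$. Let $k\ge2$ and $\chi\in\{0,\pm\frac12\}$. A *tuple customer* draws $(i_1,\dots,i_k)\in\{1,\dots,J\}^k$ with probability
$$
J^{-k}(1+\chi\,\sigma_{i_1}\cdots\sigma_{i_k}).
$$
These probabilities sum to one because $\sum_j\sigma_j=0$. The customer's type is $\gamma=\gamma_0$ and $a_j=(a_0/k)\,|\{l:i_l=j\}|$. Since $r\le2a_0$, condition (1) holds.

Our populations contain a share $w$ of tuple customers, who all have the same feature value. The remaining *background customers* have a law that does not depend on $\chi$. Let $\mathbb P_{\sigma,\chi}$ be the law of the learner's observations and output.

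Call a family $\Sigma$ of $L$ patterns *admissible* if
$$
24c_0^{-2k}\le L\le J^{(k-1)/4}
\quad\text{and}\quad
|\sigma^\top\sigma'|\le J^{3/4}\ \text{ for distinct }\sigma,\sigma'\in\Sigma,
$$
where $c_0$ is the constant in the next lemma.

**Lemma 3 (Hidden pattern).** *There is a constant $c_0\in(0,1)$ for which the following hold.*

*(a) The mean revenue from a tuple customer is $H(p)+\chi\Psi_\sigma(p)$, where $H$ does not depend on $\sigma$ and is symmetric in the products. For each $\chi$, the partial derivatives of this revenue and the operator norm of its Hessian are at most $C/J$ in magnitude.*

*(b) Suppose $p$ equals $p_+$ where $\sigma_j=1$ and $p_-$ elsewhere, with $p_+-p_-\ge h/2$. Then $\Psi_\sigma(p)\ge c_0^k$ and $\partial\Psi_\sigma/\partial p_+\ge c_0^k$.*

*(c) Suppose $\Sigma$ is admissible and the law of the offered prices under $\mathbb P_{\sigma,0}$ does not depend on $\sigma$. Then the average over $\Sigma$ of the total variation distance between $\mathbb P_{\sigma,0}$ and $\mathbb P_{\sigma,\chi}$ is at most $C\sqrt{N/L}$.*

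*(d) Suppose $\Sigma$ is admissible and the background does not depend on $\sigma$. If a learner returns $\widehat p$ with $\Psi_\sigma(\widehat p)\ge c_0^k/2$ with probability at least $2/3$ under $\mathbb P_{\sigma,1/2}$ for every $\sigma\in\Sigma$, then $N\ge cL$.*

**Proof.** *(a)* Let $y_j=(a_0/k)e^{-\gamma_0p_j}$ and $A_\sigma(t)=J^{-1}\sum_j\sigma_je^{-ty_j}$. We use the identity
$$
\frac1{1+\sum_ly_{i_l}}=\int_0^\infty e^{-t}\prod_le^{-ty_{i_l}}\,dt .
$$
Averaging over tuples shows that product $j$ is bought with probability $d_j+\chi\delta_j$, where $d_j$ does not depend on $\sigma$ and
$$
\delta_j=\frac kJ\sigma_jy_j\int_0^\infty e^{-t}e^{-ty_j}A_\sigma(t)^{k-1}\,dt .
$$
Set $H=\sum_jp_jd_j$ and $\Psi_\sigma=\sum_jp_j\delta_j$.

Each tuple has between $1/2$ and $3/2$ times its uniform probability. Hence $c/J\le d_j+\chi\delta_j\le C/J$. The gradient bound follows from (2). Identity (4) with $\kappa=0$ gives $|r''|\le C\sum_j\pi_j(p_j')^2$ along straight lines in price, and averaging gives the Hessian bound.

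*(b)* At such prices, $\Psi_\sigma=\int_0^\infty e^{-t}WA_\sigma^{k-1}\,dt$, where
$$
A_\sigma=\tfrac12(e^{-ty_+}-e^{-ty_-}),\qquad
W=\tfrac k2(p_+y_+e^{-ty_+}-p_-y_-e^{-ty_-}).
$$
The function $A_\sigma$ is nonnegative and nondecreasing in $p_+$. Because $pe^{-\gamma_0p}$ increases on the price interval,
$$
W\ge kp_-y_-A_\sigma,\qquad
\frac{\partial W}{\partial p_+}\ge\frac k2y_+(1-\gamma_0p_+)e^{-ty_+}.
$$
For $t\in[k,k+1]$, the quantities $A_\sigma$, $W$, and $\partial W/\partial p_+$ all exceed a positive constant independent of $k$. The integrands of $\Psi_\sigma$ and of its derivative are nonnegative. Restricting both integrals to $[k,k+1]$ proves (b).

*(c)* Let $Z_\sigma(p)=\int_0^\infty e^{-t}|A_\sigma(t)|^{k-1}dt$. Then $|\delta_j|\le a_0Z_\sigma/J$ and $|\Psi_\sigma|\le Z_\sigma$.

The Gram matrix of the unit vectors $(\sigma/\sqrt J)^{\otimes(k-1)}$, $\sigma\in\Sigma$, has norm at most $1+LJ^{-(k-1)/4}\le2$. The vector with entries $e^{-ty_j}/\sqrt J$ has norm at most one. Hence $\sum_\sigma A_\sigma(t)^{2(k-1)}\le2$, and Jensen's inequality gives
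$$
\sum_{\sigma\in\Sigma}Z_\sigma(p)^2\le2\qquad\text{for every }p\in\mathcal P. \tag{10}
$$

A tuple customer buys each product with probability at least $c/J$, and buys nothing with probability at least $1/2$. The Kullback–Leibler (KL) divergence is at most the chi-square divergence. The KL divergence between this customer's choice laws under $0$ and $\chi$ is therefore at most $CZ_\sigma(p)^2$.

Mixing with background customers cannot increase this divergence. By the chain rule,
$$
\mathrm{KL}(\mathbb P_{\sigma,0}\,\|\,\mathbb P_{\sigma,\chi})\le C\sum_{i=1}^N\mathbb E_{\sigma,0}\,Z_\sigma(p^{(i)})^2,
$$
where $p^{(i)}$ is the $i$th offer. By (10), the average over $\Sigma$ is at most $CN/L$. Pinsker's and Jensen's inequalities give (c).

*(d)* Here $\mathbb P_{\sigma,0}$ does not depend on $\sigma$. By (10), any $p$ satisfies $\Psi_\sigma(p)\ge c_0^k/2$ for at most $8c_0^{-2k}\le L/3$ patterns. Averaging the success probability over $\Sigma$ and applying (c) gives $2/3\le1/3+C\sqrt{N/L}$. ∎

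By symmetry, $H(p^\sigma)$ has the same value $H_0$ for every pattern.

**Existence of admissible families.** Draw $L$ random patterns so that, for each pair, the first $J/2$ entries of their entrywise product are independent uniform signs. By Hoeffding's inequality, a given pair violates $|\sigma^\top\sigma'|\le J^{3/4}$ with probability at most $2e^{-\sqrt J/4}$. Some outcome therefore has no violation, provided that
$$
\log L<\sqrt J/8. \tag{11}
$$

For Theorems 3 and 4, we use independent uniform patterns with
$$
k=\lfloor c\log(1/\varepsilon)\rfloor\ge2,\qquad L=\lfloor J^{(k-1)/4}\rfloor. \tag{12}
$$
The constant in (12) is chosen so that $c_0^{2k}\ge\sqrt\varepsilon$. When $\varepsilon$ is small and $J\ge C\log^3(1/\varepsilon)$, both (11) and $L\ge24c_0^{-2k}$ hold. An admissible family thus exists, and $N\ge cL$ implies $N\ge J^{c\log(1/\varepsilon)}$.

### A.5 Proof of Theorem 2

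**Patterns.** Let $F_0=\lfloor F/D\rfloor$, $L=F_0^D$, and $k=1+\lceil4\log L/\log J\rceil$.

For $d\le D$ and $f\le F_0$, draw $\sigma^{d,f}\in\{\pm1\}^J$ with independent uniform signs in its first half. Its second half is the negative of the first if $d=1$, and a copy of the first otherwise. For $\mathbf f=(f_1,\dots,f_D)$, the entrywise product $\sigma^{\mathbf f}=\prod_d\sigma^{d,f_d}$ is a pattern.

These $L$ patterns have the pairwise property used in Section A.4, and (11) holds by the assumption on $J$. The choice of $k$ gives $L\le J^{(k-1)/4}$. Since $k\le2+4\log L/\log J$ and both $J$ and $L$ exceed large constants,
$$
24c_0^{-2k}\le24c_0^{-4}\sqrt L\le L .
$$
Fix an outcome for which the family is admissible.

**Population.** A background customer has features $(j,b)$, uniform on $\{1,\dots,J\}\times\{\pm1\}^D$. The customer considers only product $j$, with a small attraction. The sensitivity is a fixed number in $(\underline e,1)$ if $\prod_db_d=1$, and a fixed number in $(1,\bar e)$ otherwise.

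For small $h$, condition (1) holds. The revenue has slope at least $c$ in the first case and at most $-c$ in the second. The customer's best price is therefore $1+h\prod_db_d$, and any other price loses at least $c$ times its distance from this one.

Tuple customers have a separate feature value $\star$ and share $w=c_32^{-D}$, for a small constant $c_3$. The split $(d,f)$ takes the value $b_d\sigma_j^{d,f}$ at $(j,b)$ and the value $+1$ at $\star$. We call $d$ its *group*. We add duplicate splits to reach exactly $F$ candidates.

**Good trees.** Let $R_{\max}$ be the background's contribution to revenue when every background customer receives their best price. For any $\mathbf f$, take the complete tree that uses split $(d,f_d)$ at level $d$. At the leaf with answers $\nu_1,\dots,\nu_D$, set the prices $\mathbf 1+h(\prod_d\nu_d)\sigma^{\mathbf f}$.

Every background customer then receives their best price, and $\star$ receives $p^{\sigma^{\mathbf f}}$. By Lemma 3(b), under $(\sigma,\frac12)$ the best tree earns at least
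$$
R_{\max}+wH_0+wc_0^k/2. \tag{13}
$$

**Arbitrary trees.** Let $T$ have depth at most $D$, and let $p$ be its price vector at $\star$. We claim that under $\chi=0$ its revenue is at most $R_{\max}+wH_0$.

Suppose first that the path of $\star$ uses one split $(d,f_d)$ from every group. For each $j$, its leaf contains exactly one point $(j,b)$, and that point has $\prod_db_d=\sigma_j^{\mathbf f}$. The background therefore loses at least $c2^{-D}\|p-p^{\sigma^{\mathbf f}}\|_1/J$. By Lemma 3(a), the tuple customers gain at most $Cw\|p-p^{\sigma^{\mathbf f}}\|_1/J$ over $wH_0$. The claim follows for small $c_3$.

Otherwise, take the first node on this path that is a leaf or that repeats a group. The splits above this node come from distinct groups, so at least a fraction $2^{-D}$ of the background reaches it.

Every leaf at or below this node has a path that misses some group $d$. Flipping $b_d$ keeps a customer in that leaf and moves their best price to the opposite bound. The customers reaching the node thus lose at least $ch$ on average. The total loss is at least $c2^{-D}$, which exceeds the largest possible gain $2w$ for small $c_3$. This proves the claim.

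**Conclusion.** Under $(\sigma,\frac12)$, the tree $T$ earns at most $R_{\max}+wH_0+w\Psi_\sigma(p)/2$. The assumption on $\varepsilon$ ensures that $\varepsilon\le wc_0^k/4$. By (13), a tree within $\varepsilon$ of the best must have $\Psi_\sigma(p)\ge c_0^k/2$. Lemma 3(d) gives $N\ge cL$. ∎

### A.6 Proof of Theorem 3

**Single-product types.** Fix a small $\varpi>0$. For $|\tau|\le h/2$, consider the single-product type with $\gamma=1/\{(1-\varpi)(1+\tau)\}$ that buys with probability $\varpi$ at price $1+\tau$. Let $f_\tau$ be its revenue.

For small $\varpi$ and $h$, the product $\gamma p$ is close to one and (1) holds. Moreover, $f_\tau'(1+\tau)=0$ and
$$
f_\tau''=-\gamma\pi(1-\pi)\{2-\gamma p(1-2\pi)\}\le-c .
$$

**Population.** Take the admissible family (12), with no features. A background customer draws a product $j$ uniformly and has the type with $\tau=h\sigma_j/2$. The tuple share $w$ is a small constant. Under $\chi=0$, revenue is
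$$
R_0(p)=\frac{1-w}J\sum_jf_{h\sigma_j/2}(p_j)+wH(p).
$$

By Lemma 3(a), $R_0$ is strictly concave for small $w$. It is invariant under permutations that preserve $\sigma$. Its maximizer $p^0$ therefore takes one value $p_+$ where $\sigma_j=1$, and one value $p_-$ elsewhere.

Since $J\,\partial_jR_0=(1-w)f'_{h\sigma_j/2}(p_j)+O(w)$, a small $w$ also ensures that $|p_\pm-(1\pm h/2)|\le h/4$. Thus $p^0$ is interior and Lemma 3(b) applies to it.

**Two incompatible instances.** Let $R_\pm=R_0\pm w\Psi_\sigma/2$ be the revenues under $\chi=\pm\frac12$. For $0\le t\le h/4$, changing $p_+$ by $\pm t$ raises $R_\pm$ by at least $twc_0^k/2-Ct^2$. Taking $t$ to be a small multiple of $c_0^k$ gives
$$
\max R_++\max R_-\ge2R_0(p^0)+cc_0^{2k}>2R_0(p^0)+2\varepsilon
$$
for small $\varepsilon$. On the other hand, $R_+(p)+R_-(p)=2R_0(p)\le2R_0(p^0)$ for every $p$. No price vector is within $\varepsilon$ of optimal in both instances.

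For an $\varepsilon$-accurate learner, the total variation distance between $\mathbb P_{\sigma,1/2}$ and $\mathbb P_{\sigma,-1/2}$ is therefore at least $1/3$ for every $\sigma$. The offers of a one-shot learner have the same law for all $\sigma$. Lemma 3(c) and the triangle inequality give $N\ge cL$. ∎

### A.7 Proof of Theorem 4

**A two-product population.** Choose $u_1\in(\underline e,1)$ and $u_2\in(1,\bar e)$ with $(1-u_1)(u_2-1)>1$. With probability $\vartheta$, a customer considers both products, with attractions $ae^{u_2}$ and sensitivity $u_2$. Otherwise the customer considers one product chosen uniformly, with attraction $2ae^{u_1}$ and sensitivity $u_1$.

Let $\Phi(p,p')$ be the mean revenue, which is symmetric. As $a\to0$, the function $\Phi/a$ converges in $C^2$, uniformly in $\vartheta$, to $\psi(p)+\psi(p')$, where
$$
\psi(p)=p\{(1-\vartheta)e^{-u_1(p-1)}+\vartheta e^{-u_2(p-1)}\}.
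$$

For small $a$, the derivative $\partial_1\Phi(1,1)$ is positive at $\vartheta=0$ and negative at $\vartheta=1$. Choose $\vartheta$ so that it vanishes. In the limit $a\to0$, this choice satisfies $(1-\vartheta)u_1+\vartheta u_2=1$, and so
$$
\psi''(1)=(1-u_1)(u_2-1)-1>0 .
$$
Hence $\partial_{11}\Phi(1,1)>0$ for small $a$.

Only the two-product type contributes to the mixed derivative. By (2), with $\pi_j$ and $r$ referring to that type,
$$
\partial_{12}\Phi(1,1)=2\vartheta u_2\pi_1\pi_2\{1-u_2(1-r)\}<0
$$
for small $a$. Fix such an $a$.

For small $h$, condition (1) holds and $\Phi$ is convex in each coordinate on the price square. Put $\Phi^*=\Phi(1+h,1-h)$. Taylor's formula gives
$$
\Phi^*-\Phi(1\pm h,1\pm h)=-2h^2\partial_{12}\Phi(1,1)+O(h^3)>0,
$$
where the two signs agree.

A function that is convex in each coordinate lies below the bilinear interpolation of its corner values. Therefore
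$$
\Phi(1+hy,1+hy')\le\Phi^*-c(1+yy')\qquad\text{for }y,y'\in[-1,1].
$$
The quantity $1+yy'$ is at least half the supremum distance from $(y,y')$ to the set $\{(1,-1),(-1,1)\}$.

**The full population.** Take the admissible family (12), with no features. A background customer draws a pair $(j,j+J/2)$ uniformly and belongs to the two-product population on that pair. For every $p$, there is then a pattern $\sigma'$ such that the mean background revenue is at most $\Phi^*-c\|p-p^{\sigma'}\|_1/J$.

Choose the tuple share $w$ to be a small constant. By Lemma 3(a), revenue under $\chi=0$ is at most $(1-w)\Phi^*+wH_0$, with equality at every $p^\sigma$.

Under $(\sigma,\frac12)$, Lemma 3(b) shows that the optimal revenue exceeds this level by at least $wc_0^k/2$. The revenue of any $p$ exceeds it by at most $w\Psi_\sigma(p)/2$. For small $\varepsilon$ we have $\varepsilon\le wc_0^k/4$, so a price vector within $\varepsilon$ of optimal has $\Psi_\sigma(p)\ge c_0^k/2$. Lemma 3(d) gives $N\ge cL$. ∎

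### A.8 Proof of Proposition 1

Let $X$ be uniform on $\{\pm1\}^D$, with its coordinates among the split candidates. Draw independent uniform signs $\nu_{x,j}$. A customer with features $x$ draws a product $j$ uniformly and has the single-product type of Section A.6 with parameter $\tau\nu_{x,j}$, where $0<\tau\le h/2$. The complete tree gives every customer their optimal price.

The purchase probabilities of the two types differ by $O(\tau)$ at every feasible price, and are bounded away from zero and one. Reversing one sign affects a fraction $1/(2^DJ)$ of the customers. By convexity and the chain rule, the KL divergence between the two resulting laws of the data is at most $CN\tau^2/(2^DJ)$.

Take $\tau^2=c2^DJ/N$, which is at most $h^2/4$ when $N\ge C2^DJ$. By Pinsker's inequality, for each $(x,j)$ the returned price fails to lie strictly on the correct side of 1 with probability at least $1/4$. Each such failure costs at least $c\tau^2/(2^DJ)$. The expected loss, averaged over the signs, is thus at least $c2^DJ/N$, and some choice of signs attains this bound. ∎
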